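# Rates of terminal set enlargement in linear model predictive safety certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive safety certification (MPSC) can compensate for a short horizon $N$ by adding past backup plans to its terminal set. We bound how long this takes for linear systems with $n$ states and symmetric constraints. The scheme starts at the origin with the trivial terminal set, and learning inputs and optimal plans are chosen as favorably as possible. The target is a maneuver that leaves the origin and returns within $L$ steps. Without a tube, for $2\le n<N$ and large $L/N$, certifying it at half scale takes $L\,(\Theta(L/N))^n$ steps in the worst case. For sufficiently small disturbances, a deliberately inflated tube occupying a fraction $\theta$ of the constraints reduces the time to $O(n^{5/2}L^2/(N\theta))$, at scale $1-\theta$. For small $\theta$ and $L/N\gg\log(1/\theta)$, we construct systems of polylogarithmic dimension on which no tube of that size improves this rate by more than polylogarithmic factors.

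## I. Introduction

A predictive safety filter accepts a proposed input if it finds a backup plan leading to a known safe set. Long plans are expensive to compute, and short plans reject many safe inputs. Wabersich and Zeilinger [1] address this conflict by keeping the horizon short and letting the terminal set absorb earlier plans. They show that safety is preserved and observe substantial growth within 115 steps on a system with two states. They also recommend a tube of minimal volume.

This leaves open how much operating time is needed to replace a long horizon. We show that the answer depends strongly on the tube, and that a thin tube can be an exponentially slow choice.

*Contributions:* Section III gives a single-input system on which every learning controller needs $L(cL/N)^n$ steps if the tube is thin. A matching upper bound holds for all systems with symmetric constraints when $N>n$. It involves no condition number or stability margin.

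Section IV shows that, for small disturbances, an inflated tube makes the time polynomial in $n$. The tube lets the filter certify states that the plant has not yet visited. A second lower bound shows that the resulting dependence on $L$, $N$ and the tube size is essentially optimal among bounds polynomial in $n$.

The upper bounds describe what the update rule permits: they use a known target maneuver and select among the optimal plans. The lower bounds hold for every such selection.

*Related work:* The free initial nominal state in [1] comes from tube MPC [2], and terminal sets built from stored trajectories come from learning MPC [3]. The enlargement has been extended to probabilistic and adaptive MPSC [4], [5], with proofs of safety.

The closest analysis is by Rosolia et al. [6]. They prove convergence of learning MPC to the optimum under a constraint qualification and show numerically that a short horizon can stall. Both [6] and [7] also enlarge the controller's domain by selecting new initial states. Such resets or simulations, like inserting a trajectory computed offline, lie outside the rule studied here. To our knowledge, these works give neither rates for the enlargement nor an analysis of how the tube affects its speed.

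Our proofs use an argument of Boyd and Doyle [8] and the input shaping idea of Singer and Seering [9]. Lemma III.4 is related to Seidman's estimate [10] of the cost of fast control for a fixed system.

*Notation:* We write $\oplus$, $\ominus$ and $\mathrm{co}$ for Minkowski sum, Pontryagin difference and convex hull. The delay operator on sequences is $S$. The symbols $c,C,C_1$ denote positive absolute constants, which we do not optimize.

## II. Problem description

Consider
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W,$$
with constraints $x\in\mathbb X\subset\mathbb R^n$ and $u\in\mathbb U\subset\mathbb R^m$. The following holds throughout.

**Assumption II.1.** The pair $(A,B)$ is stabilizable and $m\le n$. The sets $\mathbb X,\mathbb U$ are bounded polytopes with nonempty interior, symmetric about the origin. The set $\mathcal W$ is compact and contains $0$.

A *tube* is a gain $K$, with $F=A+BK$ Schur stable, together with a compact convex set $\Omega\ni0$ satisfying $F\Omega\oplus\mathcal W\subseteq\Omega$. It has *size* $\theta\in[0,1)$ if $\Omega\subseteq\theta\mathbb X$ and $K\Omega\subseteq\theta\mathbb U$. The tightened sets $\bar{\mathbb X}=\mathbb X\ominus\Omega$ and $\bar{\mathbb U}=\mathbb U\ominus K\Omega$ then contain $(1-\theta)\mathbb X$ and $(1-\theta)\mathbb U$.

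**Definition II.2.** A *run* starts with $x(0)=0$ and $\mathcal Z_0=\{0\}$. At each time $k$ it selects a *plan* satisfying
$$
\begin{aligned}
&z_{i+1|k}=Az_{i|k}+Bv_{i|k},\quad (z_{i|k},v_{i|k})\in\bar{\mathbb X}\times\bar{\mathbb U}\quad(0\le i<N),\\
&x(k)-z_{0|k}\in\Omega,\qquad z_{N|k}\in\mathcal Z_k .
\end{aligned}\tag{1}
$$
It applies $u(k)=v_{0|k}+K(x(k)-z_{0|k})$ and *stores* the planned states:
$$\mathcal Z_{k+1}=\mathrm{co}\big(\mathcal Z_k\cup\{z_{1|k},\dots,z_{N|k}\}\big).$$
The *safe set* $\mathcal X_N(k)$ consists of the states $x$ for which (1), with $x$ in place of $x(k)$, is feasible.

This is the scheme of [1, Corollary IV.4] with the convex terminal set $\mathcal Z_k\oplus\Omega$. The MPSC objective $\|u_{\mathcal L}-u\|$ is omitted because every feasible plan is optimal for the learning input $u_{\mathcal L}=u(k)$.

By induction and convexity, $\mathcal Z_k$ is controlled invariant for the nominal dynamics under the tightened constraints. Hence $\mathcal Z_k\subseteq\mathcal X_N(k)$, and we may prolong each plan inside $\mathcal Z_k$ for all $i\ge N$.

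**Remark II.3.** The variant that stores measured states [1, Theorem IV.2], initialized with $\Omega$, also produces runs. Its terminal set lies in $\mathcal Z_k\oplus\Omega$, and $(\mathcal Z_k\oplus\Omega)\ominus\Omega=\mathcal Z_k$. Its fallback inputs come from shifted plans or the zero plan. Our lower bounds therefore apply to both variants.

**Definition II.4.** An *$L$-loop* is a trajectory $\xi=(z,v)$ of the nominal system in $\mathbb X\times\mathbb U$ with $z(0)=z(L)=0$, extended by zero to all times. A run *covers* $\lambda\xi$ at time $T$ if $\lambda z(t)\in\mathcal X_N(T)$ for all $t$. The convex hull of all states of all $L$-loops is $\mathcal R_L$.

For $\Omega=\{0\}$, a filter with horizon $L$ has $\mathcal R_L$ in its safe set from the outset. We ask how long a filter with horizon $N$ needs to catch up.

## III. Enlargement with a thin tube

### A. A lower bound

We first remove the disturbance from the analysis.

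**Lemma III.1.** For every run with a tube of size $\theta$, there are trajectories of the nominal system in $2(\mathbb X\times\mathbb U)$, a *trunk* $\hat x(k)$ with $\hat x(0)=0$ and *branches* $(\hat x_{i|k})_{i\ge0}$, such that
$$\hat x_{0|k}=\hat x(k),\qquad \hat x_{1|k}=\hat x(k+1),\qquad \hat x_{i|k}-z_{i|k}\in2\theta\mathbb X .$$
In particular, $\hat x(k)$ lies in $\mathcal Z_k\oplus2\theta\mathbb X$ and has a continuation with inputs in $2\mathbb U$ that stays in this set.

*Proof.* Let $\hat e(0)=0$ and $\hat e(k+1)=F\hat e(k)+w(k)$, so that $\hat e(k)\in\Omega$. Put $\hat x(k)=x(k)-\hat e(k)$ and
$$\hat x_{i|k}=z_{i|k}+F^i\big(x(k)-z_{0|k}\big)-F^i\hat e(k),$$
with input $v_{i|k}+K(\hat x_{i|k}-z_{i|k})$. The identities follow by substitution, and the inclusions follow from $F\Omega\subseteq\Omega$. The continuation is branch $k-1$, or the zero trajectory if $k=0$. ∎

The example is a mass on a spring, driven through a chain of integrators. The high relative degree limits how far a plan can exceed the stored positions. The spring prevents this gain from being collected more than once per swing.

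**Theorem III.2.** Let $n\ge2$ and $L\ge C(N+n)$. There are a controllable single-input system of order $n$ with box constraints and an $L$-loop $\xi$ with the following property. For every $\mathcal W$ and every tube of size $\theta\le(N/L)^n$, any run that covers $\xi/2$ at time $T$ satisfies
$$T\ge L\,(cL/N)^n .$$

*Proof.* Let $\omega=400/L$ and $\sigma=N\omega$. Then $\theta\le\sigma^n\le\sigma^2$, and $\sigma$ is as small as needed if $C$ is large. Write $Dp(t)=(p(t+1)-p(t))/\omega$. With state $(p_1,\dots,p_n)$ and input $p_{n+1}$, the nominal system is
$$Dp_1=p_2,\qquad Dp_2=p_3-p_1,\qquad Dp_j=p_{j+1}\quad(3\le j\le n).$$
The constraints are
$$|p_1|,|p_2|\le20,\qquad |p_3|\le1,\qquad |p_j|\le40(2n)^{j-1}\quad(4\le j\le n+1).$$

*The loop.* Let $g_0(t)=18\cos^2(t/100)\cos t$ for $|t|\le50\pi$, and $g_0=0$ elsewhere. Its derivative is Lipschitz, $|g_0'|\le19$, and $|g_0''+g_0|\le0.4$ almost everywhere. Convolve $g_0$ with $n$ uniform densities on $[-\frac1{2n},\frac1{2n}]$. The result $g$ obeys the same bounds, is supported in $[-158,158]$, and satisfies $g(0)>15$ and $|g^{(j)}|\le18(2n)^j$ for $j\le n$.

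Set $p_1(t)=g(\omega t)$, which determines the other variables. Since $D^jp_1(t)$ is an average of $g^{(j)}$ over $[\omega t,\omega(t+j)]$, we get $|p_2|\le19$ and $|p_3|\le0.4+38\omega\le1$. The remaining constraints follow from $p_j=D^{j-1}p_1+D^{j-3}p_1$. The duration is at most $316/\omega+n+1\le L$, so a time shift gives an $L$-loop.

Let $Y_k$ be the maximum of $p_1$ on $\mathcal Z_k$. The bound on $p_2$ gives $Y_{k+1}\le Y_k+20\sigma$, and $p_1\le Y_k+20\sigma+20\theta$ on $\mathcal X_N(k)$. Covering $\xi/2$ therefore requires $Y_T\ge6$.

*Effect of the input.* From zero initial state, $p_1=\sum_{l\ge0}(-1)^lD^{-n-2l}u$. Moreover, $|D^{-j}u(s)|\le(\omega s)^j\sup|u|/j!$. Take two trajectories with the same initial state and inputs in $2\mathbb U$. After $s\le1/\omega$ steps their positions differ by at most
$$160(2n)^n\,e\,\frac{(\omega s)^n}{n!}\le160e\,(2e\omega s)^n. \tag{2}$$

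*Records.* Call $k$ a *record* if $Y_{k+1}>Y_k$. The plan at a record exceeds $Y_k$ and ends at a position at most $Y_k$, so its velocity $p_2$ is negative somewhere. Along a plan, $p_2$ varies by at most $21\sigma$. Thus $p_2\le21\sigma$ throughout, and the plan starts at a position at least $Y_k-21\sigma^2$. By Lemma III.1, the trunk satisfies
$$\hat p_2(k)\le61\sigma,\qquad Y_k-61\sigma^2\le\hat p_1(k)\le Y_k+40\sigma^2. \tag{3}$$

Let $k$ and $k+s$ be records with $Y_k\ge4$ and $0\le\tau:=\omega s\le1/80$. Since $|\hat p_2|\le40$, we have $\hat p_1\ge3$ between these times. As $\hat p_3\le2$, the velocity decreases by at least $\omega$ per step. Applying (3) at both times gives
$$-101\sigma^2\le\hat p_1(k+s)-\hat p_1(k)\le61\sigma\tau-\tau(\tau-\omega)/2 .$$
Since $\omega\le\sigma$, this forces $\tau\le125\sigma$, that is, $s\le125N$.

Every state stored at a record in the window $[k,k+1/(80\omega)]$ is therefore within $2\theta\mathbb X$ of a branch point reached from $\hat x(k)$ in at most $126N$ steps. Compare that point with the continuation in Lemma III.1. By (2), the increase of $Y$ over the whole window is at most
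$$80\theta+160e(252e\sigma)^n\le(C_1\sigma)^n .$$

When $Y$ first reaches $4$, it is below $5$. From then on, open a window at each record not contained in an earlier window. Reaching $6$ takes at least $(C_1\sigma)^{-n}\ge2$ windows, so $T\ge(C_1\sigma)^{-n}/(160\omega)$. ∎

For a fixed gain, the minimum-volume tube of [1, Section IV-A] scales linearly with the disturbance samples. Theorem III.2 thus applies to that design when the disturbances are small enough.

### B. A matching upper bound

Let $\|\cdot\|$ be the norm with unit ball $\mathbb X\times\mathbb U$, and let $|\cdot|_2$ be the Euclidean norm. For sequences, $\|\cdot\|_\infty$ and $|\cdot|_\infty$ are the suprema of these norms over time. Put
$$\gamma=2n+1,\qquad \kappa=\gamma^2\sqrt{2n}.$$

**Lemma III.3.** There are a gain $K_0$, with $F_0=A+BK_0$ Schur stable, and an invertible matrix $H$ such that the new input $d=H(v-K_0z)$ has the following properties.

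(a) Every $L$-loop has $|d|_\infty\le\gamma\sqrt{2n}$.

(b) The trajectory $\xi$ generated from the origin by any $d$ has $\|\xi\|_\infty\le\gamma|d|_\infty$.

*Proof.* By John's theorem, we can choose state and input coordinates in which $\|(z,v)\|\le|(z,v)|_2\le\sqrt{2n}\,\|(z,v)\|$. Let $P\succ0$ and $K_0$ be the Riccati solution and LQR gain for identity weights, and let $H=(I+B^\top PB)^{1/2}$. With $\zeta=P^{1/2}z$, completing the square gives
$$|\zeta^+|_2^2+|(z,v)|_2^2=|\zeta|_2^2+|d|_2^2. \tag{4}$$
Thus the matrix $\begin{pmatrix}\bar A&\bar B\\ \bar C&\bar D\end{pmatrix}$ mapping $(\zeta,d)$ to $(\zeta^+,(z,v))$ has orthonormal columns. In particular, $\bar A^\top\bar A+\bar C^\top\bar C=I$ and $\bar A\bar A^\top+\bar B\bar B^\top\preceq I$. Telescoping yields, in the Frobenius norm,
$$\sum_{s\ge0}\|\bar C\bar A^s\|_F^2\le n,\qquad \sum_{s\ge0}\|\bar A^s\bar B\|_F^2\le n .$$

The impulse response from $d$ to $(z,v)$ is $G_0=\bar D$ and $G_{t+1}=\bar C\bar A^t\bar B$. As in [8], split $\bar A^t$ into two halves and apply Cauchy–Schwarz separately to even and odd $t$. This gives $\sum_t\|G_t\|_{\rm op}\le\gamma$, which proves (b).

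Summing (4) over time shows that convolution with $G$ is an isometry on $\ell_2(\mathbb Z)$. For a loop, $\xi=Gd$ therefore implies $d=G^*\xi$. The same bound on the impulse response proves (a). ∎

Next, we split a long loop into pieces that fit within the horizon.

**Lemma III.4.** Let $n<N\le L$, $M=\lfloor N/(n+1)\rfloor$ and $J=\lceil L/M\rceil$. Every $L$-loop is a sum $\xi=\pi_0+\dots+\pi_J$ of nominal trajectories, where $\pi_j$ vanishes outside
$$I_j=[\,jM,\ (j+n+1)M\,)$$
and has zero state at time $jM$. The sum of any subfamily has norm at most $\Gamma=2\kappa(28L/N)^n$.

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F_0$, and define the real filter
$$\phi=\prod_{i=1}^n(1-\lambda_i^MS^M).$$
By the Cayley–Hamilton theorem for $F_0^M$, an impulse at time $t$ filtered through $\phi$ leaves zero state from time $t+nM+1$ on.

Let $d$ be the input of $\xi$, and let $q=\phi^{-1}d$ be the causal solution. The coefficient of $S^{lM}$ in $\phi^{-1}$ has modulus at most $\binom{l+n-1}{n-1}$. Since $J-1\le4nL/N$, for $t<JM$ we have
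$$|q(t)|_2\le\binom{J-1+n}{n}|d|_\infty\le(5eL/N)^n|d|_\infty .$$

For $j<J$, let $q_j$ be the restriction of $q$ to $[jM,(j+1)M)$, and let $\pi_j$ be generated by $\phi q_j$. It has the required support. The moduli of the coefficients of $\phi$ sum to at most $2^n$. By Lemma III.3, any sum of these pieces has norm at most $\kappa(10eL/N)^n$.

The remainder $\pi_J=\xi-\sum_{j<J}\pi_j$ has zero input before time $JM$ and vanishes from time $(J+n)M$ on. A subfamily containing $\pi_J$ sums to $\xi$ minus the complementary subfamily, which adds at most $1$ to the bound. ∎

**Theorem III.5.** Let $n<N\le L$ and $0<\varepsilon<1$. For every system, every tube of size $\theta$ and every $L$-loop $\xi$, there is a sequence of plans that, for all disturbances, forms a run covering $(1-\varepsilon)(1-\theta)\xi$ at a time
$$T\le L\,(CL/N)^n/\varepsilon .$$

*Proof.* We always take $z_{0|k+1}=z_{1|k}$, so the tube constraint holds by invariance. We construct plans in $\mathbb X\times\mathbb U$ and multiply them all by $1-\theta$ afterwards.

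Let $Q=\lceil\Gamma/\varepsilon\rceil$ and $\delta=(1-\varepsilon)/Q$. For $l=0,\dots,n$, let $\Pi_l$ be the sum of the $\pi_j$ with $j\equiv l\pmod{n+1}$. The windows $I_j$ within one class are disjoint.

Starting from the zero trajectory, add $\delta\Pi_0,\dots,\delta\Pi_n$ one at a time, and perform this cycle $Q$ times. Every intermediate trajectory has norm at most $1-\varepsilon+\delta\Gamma\le1$ and returns to the origin within $3L$ steps. The last one is $(1-\varepsilon)\xi$. The run traverses them in order, one *lap* each.

Suppose the states of $\eta$ are stored and the next lap is $\eta'=\eta+\delta\Pi_l$. If the lap time $t$ lies in a window $I_j$ of class $l$, use the segment of $\eta+\delta\pi_j$ on $[t,t+N]$ as the plan. It agrees with $\eta'$ within the window and with $\eta$ afterwards. It is therefore admissible, and it ends at a stored state because $(n+1)M\le N$. At all other times, use the segment of $\eta$.

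The lap thus follows and stores $\eta'$. The total time is at most $3L(n+1)Q$, which is of the stated form. ∎

**Corollary III.6.** Let $\mathcal W=\Omega=\{0\}$, $2\le n<N$ and $L\ge CN$. Let $T^*$ be the supremum, over systems of order $n$, of the least time at which some run has $\frac12\mathcal R_L\subseteq\mathcal X_N(T)$. Then
$$L(cL/N)^n\le T^*\le L(CL/N)^n .$$

*Proof.* The lower bound is Theorem III.2. For the upper bound, give the span of $\mathcal R_L$ the norm with unit ball $\mathcal R_L$. The loop states have a $\frac14$-net of at most $9^n$ points. Comparing support functions shows that its convex hull contains $\frac34\mathcal R_L$. Apply the construction of Theorem III.5 with $\varepsilon=\frac14$ to one loop through each net point in turn. ∎

The condition $N>n$ is needed. For a controllable single-input system with $N\le n$, the only plan from $0$ to $0$ is zero. With $\Omega=\{0\}$, the state then never moves.

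## IV. Design of $\Omega$ for fast enlargement

### A. An inflated tube

Certificates propagate backwards in time, whereas the plant moves forwards. With $\Omega=\{0\}$, a new piece of trajectory must both leave and rejoin the stored set within $N$ steps. With a wider tube it only has to rejoin, because $z_{0|k}$ can jump onto it.

**Theorem IV.1.** Let $2\le N\le L$ and $0<\theta<1$. Suppose the gain $K_0$ of Lemma III.3 admits a tube $\Omega_0$ of size $\theta/2$, which is the case for sufficiently small $\mathcal W$. Then there is a tube $(K_0,\Omega)$ of size $\theta$, independent of $N$ and $L$, with the following property. For every $L$-loop $\xi$, some sequence of plans forms a run for all disturbances and places all states of $(1-\theta)\xi$ in $\mathcal Z_T$, where
$$T=L\Big\lceil\frac{L}{N-1}\Big\rceil\Big\lceil\frac{2\kappa}{\theta}\Big\rceil\le C\,\frac{n^{5/2}L^2}{N\theta}.$$

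*Proof.* Define
$$\Omega_1=\Big\{\sum_{t\ge0}F_0^tBH^{-1}d_t:\ |d_t|_2\le\frac{\theta}{2\gamma}\Big\},\qquad \Omega=\Omega_0\oplus\Omega_1 .$$
The set $\Omega_1$ is compact, convex and invariant under $F_0$. Lemma III.3(b) gives $\|(e,K_0e)\|\le\theta/2$ on $\Omega_1$. Hence $\Omega$ is a tube of size $\theta$.

Let $\xi=(z,v)$ have transformed input $d$. Put $Q=\lceil2\kappa/\theta\rceil$ and $\delta=(1-\theta)/Q$. By Lemma III.3(a), $\delta|d|_\infty\le\theta/(2\gamma)$.

For each $i=0,\dots,Q-1$, perform laps $l=1,\dots,\lceil L/(N-1)\rceil$ of length $L$, with switching times
$$t_l=\max\{L-l(N-1),0\}.$$
At lap time $t$, the plan is the segment on $[t,t+N]$ of $i\delta\xi$ if $t<t_l$, and of $(i+1)\delta\xi$ otherwise. All plans satisfy the tightened constraints.

We check the terminal constraint. By induction, before lap $l$ the stored set contains all states of $i\delta\xi$. It also contains the states of $(i+1)\delta\xi$ at times greater than $t_{l-1}$, where $t_0=L$. Since $t_l+N>t_{l-1}$, every plan ends in the stored set. The last lap has $t_l=0$ and completes level $i+1$.

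It remains to check the tube constraint. The error $x(k)-z_{0|k}$ follows $e^+=F_0e+w$, apart from one jump per lap, equal to
$$-\delta z(t_l)=-\delta\sum_{0\le s<t_l}F_0^{\,t_l-1-s}BH^{-1}d(s).$$
The disturbances contribute an element of $\Omega_0$. The jumps made so far contribute the state that would be generated by the input $-\delta d$ on the initial segments $[0,t_l)$ of their laps. These segments are disjoint in time, so this state lies in $\Omega_1$. ∎

Theorem IV.1 applies already for $N=2$, where the scheme without a tube may be unable to move.

### B. A lower bound for all tubes of a given size

The construction above gains $N-1$ steps of a trajectory per lap and raises the scale in increments of order $\theta$, up to powers of $n$. The next example forces both costs at once. Its state carries a clock, which prevents a plan from building on recent plans.

**Theorem IV.2.** Let $0<\theta\le c$, $r=\lceil\log_2(1/\theta)\rceil$ and $L\ge CrN$. There are a controllable system of order $n\le Cr\log L$, with unit cubes as constraints, and an $L$-loop $\xi$ with the following property. For every $\mathcal W$ and every tube of size $\theta$, any run that covers $\xi/2$ at time $T$ satisfies
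$$T\ge c\,\frac{L^2}{r^2N\theta}.$$

*Proof.* Set
$$\beta=10^{-3},\quad \rho=10^{-5},\quad M=\lfloor L/(4r)\rfloor,\quad \omega=1/M,\quad \Delta=\lfloor\rho M\rfloor .$$
We may assume $\theta\le10^{-9}$ and $N\le\Delta$.

*The clock.* For $y\in(\mathbb R^2)^b$, write $|y|^2=b^{-1}\sum_l|y_l|_2^2$. Points of the unit cube have $|y|\le\sqrt2$. Let $R$ rotate block $l$ by an angle $\alpha_l$.

For independent uniform angles and a fixed $t\ge1$, each event $|e^{\mathrm it\alpha_l}-1|\le1/100$ has probability below $1/200$. By Hoeffding's inequality and a union bound, there is a choice with $b\le C\log L$ such that, for every $1\le t\le L$, at most $b/100$ of these events occur. For $y$ in the unit cube, those blocks contribute at most $1/50$ to $|y|^2$. Consequently,
$$|R^ty-y|\ge\beta\quad\text{for }1\le t\le L\text{ and all }y\text{ in the unit cube with }|y|\ge\tfrac15. \tag{5}$$

*The system and the loop.* The state is $(p_1,\dots,p_r)$ with $p_j\in\mathbb R^{2b}$, the input is $p_{r+1}$, and
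$$p_j^+=R(p_j+\omega p_{j+1}).$$
Convolve the indicator of $2rM$ consecutive integers with $r$ uniform distributions on $2M$ consecutive integers. After a shift, the result $g$ is supported in $[r,4rM-1]$ and has maximum $1$. With $D$ as in Theorem III.2, it satisfies $|D^jg|\le1$ for $j\le r$. If $y^\circ$ has unit blocks, then $p_j(t)=D^{j-1}g(t)\,R^ty^\circ$ defines an $L$-loop on which $|p_1|$ reaches $1$.

Write $y(z)=p_1$ and $Y_k=\max_{z\in\mathcal Z_k}|y(z)|$. On $\mathcal X_N(k)$ we have $|y|\le Y_k+\sqrt2(N\omega+\theta)$. Covering $\xi/2$ therefore requires $Y_T\ge0.45$.

*Backward extrapolation.* For $0\le s\le\Delta$, define the linear map
$$y_s(z)=R^sy(A^{-s}z)=\sum_{j=0}^{r-1}\binom{-s}{j}\omega^jp_{j+1}.$$
Since $|\binom{-s}{j}|\le s^j$ for $j\ge1$,
$$|y_s(z)-y(z)|\le3a\rho\qquad(z\in a\mathbb X). \tag{6}$$
For $s<\Delta$ we also have $|y_{s+1}(Bv)|\le\omega\rho^{r-1}|v|$. As $\rho^r\le\theta$, this gives
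$$\big|\,|y_{s+1}(Az+Bv)|-|y_s(z)|\,\big|\le3\theta/\Delta\qquad(v\in2\mathbb U). \tag{7}$$

We claim that
$$|y_s(z)|\le Y_k+12\theta\qquad(z\in\mathcal Z_k,\ s\le\Delta). \tag{8}$$
By convexity it suffices to take $z=z_{i|j}$ with $j<k$ and $1\le i\le N$. Follow the past of $\hat x_{i|j}$ along its branch and then the trunk, extended by zero to negative times. This past lies in $\mathcal Z_k\oplus2\theta\mathbb X$, so the point $s$ steps earlier has $|y|\le Y_k+3\theta$. By (7), $|y_s(\hat x_{i|j})|\le Y_k+6\theta$. By (6), $|y_s(z-\hat x_{i|j})|\le6\theta$. This proves (8).

*Recent states are far from the end of a plan.* Let $z'=z_{N|k}$ satisfy $|y(z')|\ge\frac15$. Let $z=z_{i|j}$ with $k-\Delta\le j<k$ and $1\le i\le N$. Then $t=k+N-j-i$ lies in $[1,2\Delta]$.

Along the trunk and branches, $|y^+-Ry|\le3\omega$. Comparing both $y(z')$ and $R^ty(z)$ with $R^{k+N-j}y(\hat x(j))$ gives
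$$|y(z')-R^ty(z)|\le9\rho+6\theta .$$
Since $R$ is an isometry, (5) implies $|y(z-z')|\ge\beta-9\rho-6\theta$. By (6),
$$|y_s(z-z')|\ge\beta-15\rho-6\theta\ge\beta/2\qquad(s\le\Delta). \tag{9}$$

*Tracing a certificate.* Let $J=\lfloor\Delta/N\rfloor$. We show that
$$Y_k\ge\tfrac14\quad\Longrightarrow\quad k>J\Delta\ \text{ and }\ Y_k\le Y_{k-J\Delta}+15\theta. \tag{10}$$
We construct states $a_0,\dots,a_J$, stored at times $j_l$ with $j_0<k$ and $j_{l+1}<j_l-\Delta$, and integers $s_l\le lN$, such that
$$|y_{s_l}(a_l)|\ge Y_k-3\theta s_l/\Delta .$$
Start with a stored state $a_0$ attaining $Y_k$, and $s_0=0$.

Given $a_l=z_{i|j_l}$ with $l<J$, put $z'=z_{N|j_l}$ and $s=s_{l+1}=s_l+N-i$. By (7), $|y_s(z')|\ge Y_k-3\theta s/\Delta$. By (6), $|y(z')|\ge\frac15$.

The terminal constraint expresses $z'$ as a convex combination $\sum_a\mu_aa$ of the origin and states stored before time $j_l$. The variance identity reads
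$$\sum_a\mu_a\big(|y_s(a)|^2-|y_s(a-z')|^2\big)=|y_s(z')|^2 .$$
Hence one of these points, which we call $a_{l+1}$, satisfies
$$|y_s(a_{l+1})|^2\ge|y_s(z')|^2+|y_s(a_{l+1}-z')|^2 .$$
It obeys the required lower bound, so it is not the origin. If it had been stored at time $j_l-\Delta$ or later, then (8) and (9) would give
$$(Y_k+12\theta)^2\ge(Y_k-3\theta)^2+\beta^2/4 .$$
This is false for $Y_k\le\sqrt2$ and $\theta\le10^{-9}$, which completes the induction.

We obtain $0\le j_J<k-J\Delta$, so $a_J\in\mathcal Z_{k-J\Delta}$. Applying (8) to $a_J$ proves (10).

Starting from $Y_T\ge0.45$, implication (10) can be applied at least $1/(75\theta)$ times in succession. Therefore
$$T\ge\frac{J\Delta}{75\theta}\ge c\,\frac{L^2}{r^2N\theta}. \qquad ∎$$

On these systems, with $\mathcal W=\{0\}$, Theorems IV.1 and IV.2 differ by a factor polynomial in $\log L$ and $\log(1/\theta)$.

## V. Application to an integrator chain

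The constants in the lower bounds are large, but a direct calculation separates the two tube designs at moderate dimensions. Consider eight integrators $p_j^+=p_j+p_{j+1}$ with $p_9=u$, $|u|\le1$, $\mathcal W=\{0\}$ and $N=10$. The input
$$u=\tfrac1{70}(1-S^{100})^8\,\mathbf 1_{[0,100)}$$
generates a $900$-loop, where $\mathbb X$ is any symmetric box containing its states. Its positions $p_1$ sum to $100^9/70$, so the largest exceeds $1.5\cdot10^{13}$.

With $\Omega=\{0\}$, the state $x(k)$ has a continuation inside $\mathcal Z_k$. The newly stored positions differ from that continuation by at most $2\binom98=18$. Storing the loop at half scale therefore takes more than $4\cdot10^{11}$ steps, for every learning controller.

With $\theta=\frac12$, Theorem IV.1 stores it within $900\cdot100\cdot4624<4.2\cdot10^8$ steps.

## VI. Conclusion

For linear systems with symmetric constraints, closed-loop experience can replace a long horizon. Without a tube, the worst-case cost is $L(\Theta(L/N))^n$ steps for $2\le n<N$ and large $L/N$. For small disturbances, spending a fraction $\theta$ of the constraints on the tube reduces the cost of one maneuver to $O(n^{5/2}L^2/(N\theta))$, and Theorem IV.2 limits further improvement. Minimizing the tube and enlarging the safe set quickly are thus competing objectives.

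We have not determined the best rate over all tubes in a fixed low dimension. It also remains open whether a plan selection rule that does not know the target can attain the upper bounds.
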